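# A Speed Limit for Adaptive Dimensionality Reduction by Online Similarity Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

A sensory circuit must respond to a stimulus before it knows which input directions are worth keeping, and it cannot revise the response later. Pehlevan and Chklovskii proposed three similarity matching objectives that select directions by soft-thresholding, hard-thresholding or equalizing covariance eigenvalues. We determine how fast any online algorithm can approach their offline optima. We consider worst-case normalized regret over bounded i.i.d. inputs of fixed dimension, with no eigengap and with at least as many neurons as above-threshold eigenvalues. If the number of samples $T$ is known, the optimal order is $T^{-2/3}$ for soft-thresholding and $T^{-1/3}$ for the other two objectives. If $T$ is unknown, the optimal order, in the limit superior sense, is $T^{-1/2}$ for soft-thresholding, but for the other two it falls to
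$$(\log T\cdot\log\log T\cdot\log\log\log T\cdots)^{-2}.$$
We find the constant in this rate exactly when neurons are as numerous as input channels, and within a factor tending to one when the informative fraction of directions is small. With symmetric initialization and fewer neurons than inputs, the original networks have worst-case regret at least of order $1/\log^2T$ (soft-thresholding) and $1/\log T$ (the other two).

## 1 Introduction

A neural code is useful when similar stimuli evoke similar responses, even if they occur far apart in time. A circuit that is still learning changes its code, and so spoils the comparison between early and late responses. How much must it lose?

Similarity matching makes this question precise, because it scores all pairs of responses [2]. Pehlevan and Chklovskii [1] introduced three such objectives in which a threshold on the input spectrum sets the output dimension. They solved them offline, derived a Hebbian/anti-Hebbian network for each, and observed power-law convergence on data whose eigenvalues lie far from the threshold.

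Later work on the fixed-rank network established linear stability [3] and global convergence of continuous-time limits [4, 5]. For principal component analysis, optimal or nearly optimal rates are known for the final subspace [6] and for sums of per-sample losses [7]. Neither criterion charges for a change of code. Boutsidis et al. [8] do require irrevocable outputs, but measure reconstruction error. To our knowledge, this literature leaves three questions open:

1. How close to the offline optima of [1] can an online algorithm come?
2. Are the three objectives equally difficult?
3. How much room for improvement do the networks leave?

We answer them in terms of the regret of an objective $L$ on $T$ samples from a distribution $P$:
$$R_T(P)=\mathbb E\Big[L(Y_{\rm online})-\min_Y L(Y)\Big],\qquad \bar R_T=\sup_{P\in\mathcal P}R_T(P).\tag{1}$$
The class $\mathcal P$ consists of bounded distributions with no more above-threshold eigenvalues than there are neurons. The orders of $\bar R_T$ are as follows.

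| Objective | Optimal, $T$ known | Optimal, $T$ unknown (lim sup) | Networks of [1], initialized as in Section 4 |
|---|---|---|---|
| Soft-thresholding | $T^{-2/3}$ | $T^{-1/2}$ | at least $1/\log^2T$ |
| Hard-thresholding, equalization | $T^{-1/3}$ | $(\log T\log\log T\cdots)^{-2}$ | at least $1/\log T$ |

The lower bounds in the first two columns allow nonlinear, randomized algorithms with unlimited memory and any number of spare neurons.

The closest precedent for the exponent $1/3$ is the mean-variance bandit problem, where exploring and then committing is optimal [9, 10]. We borrow that strategy. In problems with additive losses, restarts usually remove the need to know $T$ at a constant-factor cost in worst-case regret [11]. They can fail under global resource constraints [12]. Here they fail because old outputs stay in the objective, and a polynomial rate becomes logarithmic. Products of iterated logarithms are familiar from universal codes for the integers [13].

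Sections 2 and 3 treat known and unknown horizons, and Section 4 treats the networks. All proofs are in the Supplementary Material.

## 2 Dimensionality reduction with a known horizon

### 2.1 A common form for the three objectives

Let $X=[x_1,\dots,x_T]$ be the $n\times T$ input and $Y=[y_1,\dots,y_T]$ the $k\times T$ output. Put
$$\hat C=XX^\top/T,\qquad A=YX^\top/T,\qquad \Sigma=YY^\top/T.$$
For a threshold $\alpha>0$ and a target variance $\beta>0$, the objectives of [1] are
$$\|X^\top X-Y^\top Y-\alpha TI\|_F^2,$$
$$\max_Z\ \|X^\top X-Y^\top Y\|_F^2-\|Y^\top Y-Z^\top Z-\alpha TI\|_F^2,$$
$$\max_Z\ \operatorname{Tr}\big[(\alpha TI-X^\top X)Y^\top Y+(Y^\top Y-\beta TI)Z^\top Z\big].$$
We give $Z$ at least $k$ rows and maximize in the eigenbasis of $Y^\top Y$. After dropping terms without $Y$ and dividing by $2T^2$, $2T^2$ and $T^2$ respectively, all three become
$$L(Y)=-\|A\|_F^2+\alpha\operatorname{Tr}\Sigma+\operatorname{Tr}\psi(\Sigma).\tag{2}$$
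The offline solution maps an input eigenvalue $\lambda$ to an output eigenvalue $h(\lambda)$. This function vanishes for $\lambda\le\alpha$ and jumps by $b$ at $\alpha$:

| Objective | $\psi(q)$ | $h(\lambda)$ for $\lambda>\alpha$ | $b$ |
|---|---|---|---|
| Soft-thresholding | $q^2/2$ | $\lambda-\alpha$ | $0$ |
| Hard-thresholding | $(q-\alpha)_+^2/2$ | $\lambda$ | $\alpha$ |
| Equalization | $\zeta(q-\beta)_+$ | $\beta$ | $\beta$ |

The equalizing objective of [1] has $\zeta=\infty$, which is the constraint $\Sigma\preceq\beta I$. We also allow finite $\zeta$, so that no lower bound rests on an infinite penalty. The offline *gain* is $g(\lambda)=\sqrt{h(\lambda)/\lambda}$, with $g(0)=0$.

**Standing assumptions.** Fix $1\le m\le\min(k,n)$, $B\ge2n\alpha$ and $\zeta\in[B,\infty]$. The class $\mathcal P$ contains all centered distributions on $\mathbb R^n$ with $\|x\|^2\le B$ whose covariance $C$ has at most $m$ eigenvalues greater than $\alpha$. Inputs are i.i.d. An online algorithm computes $y_t$ from $x_1,\dots,x_t$ and independent random bits. Implicit constants may depend on these fixed parameters, but not on $P$ or $T$.

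### 2.2 Optimal rates

**Theorem 1.** *Over online algorithms that are told $T$, the infimum of $\bar R_T$ is $\Theta(T^{-2/3})$ for soft-thresholding and $\Theta(T^{-1/3})$ for hard-thresholding and equalization.*

*Remark 1.* All three rates are attained by learning a filter from about $T^{2/3}$ samples and then freezing it.

## 3 Dimensionality reduction with an unknown horizon

An *anytime* algorithm produces one infinite output sequence, and every prefix is scored.

### 3.1 Soft-thresholding

**Theorem 2.** *For soft-thresholding, the infimum of $\limsup_{T\to\infty}\sqrt T\,\bar R_T$ over anytime algorithms is positive and finite.*

### 3.2 Hard-thresholding and equalization

Call $\ell:[1,\infty)\to[1,\infty)$ a *gauge* if it is continuous and nondecreasing, $\ell(t)/\log t\to\infty$, and $\ell(t)/\log^2t$ is eventually nonincreasing. Define
$$\Lambda(t)=\int_1^t\frac{ds}{s\,\ell(s)},\qquad \gamma=\liminf_{T\to\infty}\big[\Lambda(T)-\Lambda(\log T)\big],\qquad \kappa=\begin{cases}m(1-m/n),&m\le n/2,\\ n/4,&m>n/2.\end{cases}$$

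**Theorem 3.** *For hard-thresholding and equalization, and for every gauge,*
$$\frac{\kappa\,\alpha b}{\gamma^2}\ \le\ \inf_{\rm anytime}\ \limsup_{T\to\infty}\ \ell(T)^2\bar R_T\ \le\ \frac{m\,\alpha b}{\gamma^2},\tag{3}$$
*where $1/0=\infty$ and $1/\infty=0$. If $k\ge n$, the first inequality is an equality. In particular, $\bar R_T=O(\ell(T)^{-2})$ is attainable if and only if $\gamma>0$.*

The borderline gauge is the product of all iterated logarithms that exceed one:
$$\ell_*(t)=1\quad(1\le t\le e),\qquad \ell_*(t)=\log t\cdot\ell_*(\log t)\quad(t>e).$$
Substituting $u=\log s$ gives $\Lambda(t)=1+\Lambda(\log t)$ for $t\ge e$, so $\gamma=1$. Thus regret $O(\ell_*(T)^{-2})$ is attainable, and regret $o(\ell_*(T)^{-2})$ is not.

*Remark 2.* For $m=4$ and $n=64$, the dimensions simulated in [1], the optimal constant for $\ell_*$ lies between $3.75\,\alpha b$ and $4\,\alpha b$ for every $k\ge4$. Spare neurons help very little.

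### 3.3 An algorithm attaining the bound

The algorithm gives an undecided direction a fraction $a$ of full gain. Once an eigenvalue can be distinguished from $\alpha$, its gain moves to the offline value at constant speed on the clock $\Lambda$. Fix $0<\gamma'<\gamma$ and set
$$\tau(\lambda)=\max\{1,|\lambda/\alpha-1|^{-4}\},\qquad \pi_t(\lambda)=\min\Big\{1,\frac{(\Lambda(t)-\Lambda(\tau(\lambda)))_+}{\gamma'}\Big\},\qquad\pi_t(\alpha)=0,$$
$$g_t=(1-\pi_t)\,a\,g^++\pi_t\,g.\tag{4}$$
Here $g^+=1$ for hard-thresholding, and $g^+(\lambda)=\sqrt{\beta/\max(\lambda,\alpha)}$ for equalization.

The filter at time $t$ applies $g_t$ to a covariance estimate, in a consistently aligned output basis. The choice $a=0$ gives the right side of (3) and needs no knowledge of $m$. When $k\ge n$, the choice $a=\min(m/n,1/2)$ gives the left side.

## 4 Performance of the Hebbian/anti-Hebbian networks

We run the neural dynamics of [1] to their fixed points, and multiply each synaptic weight by its neuron's cumulative activity. All three networks then update a feedforward matrix by $\mathsf P_{t+1}=\mathsf P_t+y_tx_t^\top$. The soft-thresholding network obeys
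$$\mathsf M_ty_t=\mathsf P_tx_t,\qquad \mathsf M_{t+1}=\mathsf M_t+\alpha I+y_ty_t^\top.$$
The other two obey
$$d_ty_t=\mathsf P_tx_t-\mathsf Q_tz_t,\qquad \mathsf N_tz_t=\mathsf Q_t^\top y_t,$$
$$d_{t+1}=d_t+\alpha,\qquad \mathsf Q_{t+1}=\mathsf Q_t+y_tz_t^\top,\qquad \mathsf N_{t+1}=\mathsf N_t+bI+\iota z_tz_t^\top,$$
with $\iota=1$ for hard-thresholding and $\iota=0$ for equalization.

We assume a *symmetric initialization*: $\mathsf M_1$ and $\mathsf N_1$ are symmetric positive definite, all principal neurons share one $d_1>0$, and one matrix $\mathsf Q_1$ serves both directions.

**Theorem 4.** *Let $k<n$, and fix any number of interneurons and any symmetric initialization with $\mathsf P_1\ne0$. There is $c>0$, depending on the initialization, such that for all large $T$ the soft-thresholding network has $\bar R_T\ge c/\log^2T$, and the other two have $\bar R_T\ge c/\log T$.*

## 5 Discussion and conclusions

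The three objectives have similar offline solutions but very different online limits. With a continuous transfer function, a direction near the threshold needs only a small gain, so a late decision about it is cheap. With a jump, an arbitrarily late decision requires a change of fixed size, and spreading that change over time is what limits the rate. Consequently, the worst-case rate of the soft-thresholding network can be improved from logarithmic to polynomial. For the other two objectives, no anytime algorithm achieves a polynomial rate.

Several limitations and questions remain. 1) Our optimal algorithms store $O(n^2)$ numbers and use eigendecompositions. We do not know whether local learning rules can match them. 2) The difficult distributions are sparse, depend on $T$, and have eigenvalues near $\alpha$. They do not contradict the simulations of [1]. 3) The results are asymptotic, and the higher iterated logarithms have no practical effect. 4) We have not determined the exact constant for $k<n$, or treated $k<m$.

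# Supplementary Material

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the operator norm and $\|\cdot\|_*$ for the nuclear norm. We use these facts about symmetric matrices [14, 15]:

- $\|f(U)-f(V)\|\le\operatorname{Lip}(f)\|U-V\|$.
- The ordered spectra of $U$ and $V$ are within Euclidean distance $\|U-V\|$ (Hoffman–Wielandt).
- $\|U^{1/2}-V^{1/2}\|^2\le\|U-V\|_*$ for $U,V\succeq0$ (Powers–Størmer).
- For convex nondecreasing $\psi$, the function $\operatorname{Tr}\psi(U)$ is monotone in the semidefinite order and is at least $\sum_i\psi(U_{ii})$.

Unless stated otherwise, $\zeta$ is finite. Increasing $\zeta$ raises $L$ and leaves its minimum unchanged, so the lower bounds extend to $\zeta=\infty$. For the upper bounds at $\zeta=\infty$, we work with $\zeta=B$ and modify the outputs so that $\Sigma\preceq\beta I$ always holds.

## I. THE COST OF CHANGING A CODE

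For $\lambda\in[0,B]$ and $q\ge0$, put
$$v(\lambda)=\min_{q\ge0}\,[(\alpha-\lambda)q+\psi(q)],\qquad D(\lambda,q)=(\alpha-\lambda)q+\psi(q)-v(\lambda)\ge0.$$
The minimum is attained at $h(\lambda)$. Both functions are Lipschitz on bounded sets, $v\le0$, and $v=0$ on $[0,\alpha]$. Moreover,
$$D(\lambda,q)\ge(\alpha-\lambda)q\quad(\lambda\le\alpha),\qquad D(\lambda,q)\ge\frac{\lambda-\alpha}{2h(\lambda)}\,(h(\lambda)-q)_+^2\quad(\lambda>\alpha).\tag{S.1}$$
To check the second bound, let $q\le h=h(\lambda)$. For soft-thresholding, and for hard-thresholding with $q\ge\alpha$, we have $D=(h-q)^2/2$. In the remaining cases $D\ge(\lambda-\alpha)(h-q)/2$.

Von Neumann's trace inequality gives $\|A\|^2\le\sum_i\lambda_i(\hat C)\lambda_i(\Sigma)$, with eigenvalues in decreasing order. Equality holds for aligned outputs. Hence, as in [1],
$$L^*:=\min_YL(Y)=\sum_{i\le\min(k,n)}v(\lambda_i(\hat C))\ \ge\ \operatorname{Tr}v(\hat C),\tag{S.2}$$
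with equality if at most $k$ eigenvalues of $\hat C$ exceed $\alpha$.

**Lemma 1.** *Let $F=A\hat C^+$ be the least-squares filter from inputs to outputs. Then*
$$L(Y)-L^*\ge\frac\alpha T\sum_{t\le T}\|y_t-Fx_t\|^2.$$
*If $\hat C=\operatorname{diag}(\hat\lambda_i)$ has at most $k$ entries above $\alpha$, then also $L(Y)-L^*\ge\sum_iD(\hat\lambda_i,q_i)$, where $q_i=\hat\lambda_i\|Fe_i\|^2$.*

*Proof.* The residual $N=Y-FX$ satisfies $NX^\top=0$. So $A=F\hat C$ and $\Sigma=F\hat CF^\top+NN^\top/T$. Monotonicity of $\operatorname{Tr}\psi$ gives $L(Y)\ge L(FX)+\alpha\|N\|^2/T$. Since $L(FX)\ge L^*$, the first claim follows.

The matrix $\hat C^{1/2}F^\top F\hat C^{1/2}$ has diagonal $(q_i)$ and the same nonzero spectrum as $F\hat CF^\top$. Therefore $L(FX)\ge\sum_i[(\alpha-\hat\lambda_i)q_i+\psi(q_i)]$. Now subtract (S.2). ∎

We next combine Lemma 1 with a testing argument of Le Cam's type [16]. Let $0<\theta\le1/2$, and let $H\subseteq\{1,\dots,n\}$ have $|H|\le m$. Put $s_i=1$ on $H$ and $s_i=-1$ elsewhere.

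Under $P_{\theta,H}$, the input is $\pm\sqrt{2n\alpha}\,e_i$, with a fair sign, with probability $p_i=(1+s_i\theta)/(2n)$ for each $i$. Otherwise it is zero. The covariance is $\alpha\operatorname{diag}(1+s_i\theta)$, so $P_{\theta,H}\in\mathcal P$. Let $P_0$ be the same law with $\theta=0$.

Write $h_\theta=h(\alpha(1+\theta))$ and $M=\sqrt{2nh_\theta}$. Let $\xi_{t,i}$ indicate that $x_t$ is a nonzero multiple of $e_i$. For an algorithm run on $P_{\theta,H}$, define
$$u_t=\min(1,\|y_t\|/M),\qquad r_{t,i}=\mathbb E[u_t\mid\xi_{t,i}=1],$$
$$\mu_t=\frac1t\sum_{s\le t}r_s,\qquad V_t=\frac1t\sum_{s\le t}\|r_s-\mu_t\|^2.$$
Thus $r_t\in[0,1]^n$ is a deterministic response profile, with running mean $\mu_t$ and running variance $V_t$.

**Lemma 2.** *(a) For every algorithm and every $T$,*
$$\sqrt{V_T}\le\sqrt{\frac{\bar R_T}{(1-\theta)\alpha h_\theta}}+\frac n{\sqrt T}.$$
*(b) Take a sequence of algorithms and parameters with $1\le S\le T$, $\theta\to0$, $T\theta^2\to\infty$ and $\bar R_T=o(\theta h_\theta)$. Then*
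$$\max_{|H|\le m}\|\mu_T-\mu_S\|\ge\sqrt\kappa-\theta\sqrt{nS}-o(1).$$

*Proof.* (a) With $F$ computed at time $T$, put
$$w_i=\min(1,\sqrt{2n\alpha}\,\|Fe_i\|/M),\qquad c_{t,i}=\mathbb E[w_i\mid\xi_{t,i}=1].$$
When $\xi_{t,i}=1$, we have $\|y_t-Fx_t\|\ge M|u_t-w_i|$. Lemma 1, Jensen's inequality and $p_iM^2\ge(1-\theta)h_\theta$ give
$$\bar R_T\ge\frac{(1-\theta)\alpha h_\theta}T\sum_{t\le T}\|r_t-c_t\|^2.$$
Now $c_{t,i}-\mathbb Ew_i=\operatorname{Cov}(w_i,\xi_{t,i})/p_i$. For fixed $i$ the $\xi_{t,i}$ are independent, so Bessel's inequality gives
$$\sum_t\operatorname{Cov}(w_i,\xi_{t,i})^2\le p_i\operatorname{Var}w_i\le p_i/4.$$
As $p_i\ge1/(4n)$, we get $\sum_t\|c_t-\mathbb Ew\|^2\le n^2$. The triangle inequality yields
$$\big(V_T+\|\mu_T-\mathbb Ew\|^2\big)^{1/2}=\Big(\frac1T\sum_t\|r_t-\mathbb Ew\|^2\Big)^{1/2}\le\sqrt{\frac{\bar R_T}{(1-\theta)\alpha h_\theta}}+\frac n{\sqrt T}.\tag{S.3}$$

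(b) We take three steps.

1. *The late profile identifies $H$.* The matrix $\hat C$ is diagonal, and Chebyshev's inequality gives $\hat\lambda_i=\alpha(1+s_i\theta+o_P(\theta))$. So the second part of Lemma 1 applies with probability tending to one. By Markov's inequality, $D(\hat\lambda_i,q_i)=o_P(\theta h_\theta)$. By (S.1), $q_i=o_P(h_\theta)$ for $i\notin H$, and $q_i\ge(1-o_P(1))h_\theta$ for $i\in H$. Since $w_i^2=\min(1,\alpha q_i/(\hat\lambda_ih_\theta))$, we obtain $\mathbb Ew\to\mathbf 1_H$. Then (S.3) gives $\mu_T\to\mathbf 1_H$.

2. *The early profile does not.* Directly, $\mathrm{KL}(P_{\theta,H}\|P_0)\le\chi^2(P_{\theta,H}\|P_0)\le\theta^2$. Given $\xi_{t,i}=1$, the input $x_t$ is independent of the past and has the same law under both distributions. By Pinsker's inequality, replacing $P_{\theta,H}$ by $P_0$, with $M$ held fixed, changes $r_{t,i}$ by at most $\theta\sqrt t$. Hence $\|\mu_S-\mu^0\|\le\theta\sqrt{nS}$ for a vector $\mu^0$ that does not depend on $H$.

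3. *Some $H$ has $\|\mu^0-\mathbf 1_H\|^2\ge\kappa$.* If $m\le n/2$, average over uniformly random sets of size $m$. The mean squared distance is at least the total variance $m(1-m/n)$. If $m>n/2$, a set of size $m$ and its complement are both allowed, and their indicators are $\sqrt n$ apart.

The triangle inequality combines the three steps. ∎

## II. ALIGNMENT OF OUTPUT BASES

Let $r=\min(k,n)$. Our algorithms use $r$ neurons and keep any others silent. Call an $r\times n$ matrix with orthonormal rows a *frame* for its row space. The next lemma is the usual orthogonal Procrustes argument.

**Lemma 3.** *Let $U,U'\succeq0$ have ranges inside $r$-dimensional spaces $E,E'$. For each frame $K$ for $E$, there is a frame $K'$ for $E'$ with $\|KU-K'U'\|\le\|U-U'\|$.*

*Proof.* Fix a frame $K''$ for $E'$. Over orthogonal $O$, the minimum of $\|KU-OK''U'\|^2$ is $\|U\|^2+\|U'\|^2-2\|K''U'UK^\top\|_*$. The last norm equals $\|U'U\|_*$, which is at least $\operatorname{Tr}U'U$. ∎

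Let $C_j$ be the empirical covariance of the first $2^j$ inputs, with all eigenvalues after the $r$-th capped at $\alpha$. The corresponding eigenvalues of $C$ are at most $\alpha$, so by Hoffman–Wielandt the capping at most doubles the error. Thus
$$\mathbb E\|C_j-C\|^2\le4B^2\,2^{-j},\qquad \mathbb E\|\hat C-C\|^2\le B^2/T.\tag{S.4}$$
Let $\phi\ge0$ vanish on $[0,\alpha]$. By Lemma 3 we can choose, online, frames $K_j$ for top-$r$ eigenspaces of $C_j$ such that
$$\|K_{j+1}\phi(C_{j+1})-K_j\phi(C_j)\|\le\|\phi(C_{j+1})-\phi(C_j)\|.\tag{S.5}$$

Finally, $L$ is unchanged by an isometric embedding of the outputs. For uniformly bounded outputs of dimension at most $n$, formula (2) gives
$$|L(Y)-L(Y')|=O\Big(\frac1T\sum_t\|y_t-y'_t\|\Big).\tag{S.6}$$

## III. PROOF OF THEOREM 1 – KNOWN HORIZON

### A. Lower bounds

Take $\theta=T^{-1/3}$ and $S=\lfloor\kappa/(4n\theta^2)\rfloor$. Suppose that some algorithms achieve $\bar R_T=o(\theta h_\theta)$ along a sequence of horizons. Lemma 2(b) gives $\max_H\|\mu_T-\mu_S\|\ge\sqrt\kappa/2-o(1)$.

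On the other hand, $T/S=O(1/\theta)$. So Jensen's inequality and Lemma 2(a) give, for every $H$,
$$\|\mu_T-\mu_S\|^2\le\frac TSV_T=O\Big(\frac{\bar R_T}{\theta h_\theta}+\frac1S\Big)\to0.$$
This is a contradiction. The product $\theta h_\theta$ has order $T^{-2/3}$ for soft-thresholding and $T^{-1/3}$ otherwise.

### B. Upper bound for soft-thresholding

Use (S.5) with $\phi=g$, and put $W_j=K_jg(C_j)$. The function $g^2(\lambda)=(1-\alpha/\lambda)_+$ is Lipschitz. Powers–Størmer and (S.4) therefore give $\mathbb E\|W_{j+1}-W_j\|^2=O(2^{-j/2})$. By Minkowski's inequality, $\mathbb E\|W_J-W_j\|^2=O(2^{-j/2})$ for all $J\ge j$.

Choose a freezing time $t_0=2^J\le T$, and output $y_t=W_{\min(\lfloor\log_2t\rfloor,J)}x_t$. With $Y'=W_JX$,
$$\mathbb E\|Y-Y'\|^2/T=O(\sqrt{t_0}/T).$$
As a function of $Y/\sqrt T$, the objective has a Hessian that is bounded on bounded sets, uniformly in $T$. Hence $L(Y)+L(2Y'-Y)-2L(Y')\le O(\|Y-Y'\|^2/T)$. Since $L(2Y'-Y)\ge L^*$,
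$$L(Y)-L^*\le2\big(L(Y')-L^*\big)+O(\|Y-Y'\|^2/T).$$

To bound the first term, put
$$\Phi(G,U)=-\operatorname{Tr}GU^2+\alpha\operatorname{Tr}GU+\tfrac12\operatorname{Tr}(GUGU),$$
so that $L(WX)=\Phi(W^\top W,\hat C)$. By the offline solution with $n$ neurons, $g^2(U)$ minimizes $\Phi(\cdot,U)$ over positive semidefinite matrices, with value $\operatorname{Tr}v(U)$. Writing $G=g^2(C_J)$ and $\hat G=g^2(\hat C)$, we get
$$L(Y')-L^*\le\big[\Phi(G,\hat C)-\Phi(\hat G,\hat C)\big]-\big[\Phi(G,C_J)-\Phi(\hat G,C_J)\big].$$
This mixed difference of a polynomial is $O(\|G-\hat G\|\,\|C_J-\hat C\|)=O(\|C_J-\hat C\|^2)$. By (S.4),
$$\bar R_T=O\big(1/t_0+\sqrt{t_0}/T\big).\tag{S.7}$$
Take $t_0$ of order $T^{2/3}$.

### C. Upper bound for hard-thresholding and equalization

Stay silent until a time $t_0=2^J$ of order $T^{2/3}$. Afterwards output $Wx_t$, where $W=Kg(C_J)$ and $K$ is a frame for a top-$r$ eigenspace of $C_J$.

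By (S.6), $L(Y)\le L(WX)+O(t_0/T)$. For fixed $W$, the value $L(WX)$ is a Lipschitz function of $\hat C$, and it equals $\operatorname{Tr}v(C_J)$ at $\hat C=C_J$. By (S.2) and (S.4),
$$\bar R_T=O(t_0/T+t_0^{-1/2})=O(T^{-1/3}).$$

For $\zeta=\infty$, fall silent from the first time $t$ at which $\sum_{s\le t}y_sy_s^\top\preceq\beta TI$ would fail. Given the first $t_0$ inputs, the unmodified sum is $(t-t_0)WCW^\top$ plus a martingale $\mathcal M_t$ with bounded increments. Since $WC_JW^\top\preceq\beta I$, failure at $t$ implies
$$\beta(T-t)\le O(T\|C_J-C\|)+\max_{s\le T}\|\mathcal M_s\|.$$
By (S.4) and Doob's inequality, the expected fraction of suppressed outputs is $O(T^{-1/3})$. Now apply (S.6). ∎

## IV. PROOF OF THEOREM 2 – ANYTIME SOFT-THRESHOLDING

For the upper bound, run the algorithm of III.B without freezing. Up to time $T$ it agrees with the version frozen at $2^{\lfloor\log_2T\rfloor}$. So (S.7) gives $\bar R_T=O(T^{-1/2})$.

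For the lower bound, suppose $\bar R_t\le\varepsilon/\sqrt t$ for all large $t$. Let $S\to\infty$ through powers of two, and take $\theta=\sqrt{\kappa/(4nS)}$ and $T=S^3$. Then $\bar R_T=o(\theta^2)$, so Lemma 2(b) gives $\max_H\|\mu_T-\mu_S\|\ge\sqrt\kappa/2-o(1)$.

Sum $\|\mu_{2t}-\mu_t\|\le\sqrt{2V_{2t}}$ over $t=S,2S,\dots,T/2$. Lemma 2(a), with $h_\theta=\alpha\theta$, gives
$$\|\mu_T-\mu_S\|=O\Big(\sqrt{\varepsilon/(\theta\sqrt S)}+S^{-1/2}\Big)=O(\sqrt\varepsilon)+o(1).$$
The implicit constant does not depend on the algorithm. Hence $\varepsilon$ is bounded below by a positive constant. ∎

## V. PROOF OF THEOREM 3 – ANYTIME HARD-THRESHOLDING AND EQUALIZATION

### A. Lower bound

We may assume $\gamma<\infty$. Suppose that $\bar R_t\le\alpha b\,\eta/\ell(t)^2$ for all large $t$. We must show $\eta\gamma^2\ge\kappa$.

Let $T\to\infty$ along integers with $\Lambda(T)-\Lambda(\log T)\to\gamma$. Take $\theta=1/\log T$ and $S=\lceil\log T\rceil$. Then $\bar R_T=o(\theta)$, $h_\theta\ge b$ and $\theta\sqrt S\to0$. Lemma 2 gives
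$$\max_H\|\mu_T-\mu_S\|^2\ge\kappa-o(1),\qquad V_t\le\frac{\eta+o(1)}{\ell(t)^2},\tag{S.8}$$
where the second bound is uniform in $H$ and $t\ge S$, because $\ell(t)^2/t\to0$.

Put $U_t=tV_t$. Welford's identity [17] states that
$$U_t-U_{t-1}=t(t-1)\|\mu_t-\mu_{t-1}\|^2.$$
Comparison with the integral gives
$$\Xi:=\sum_{t=S+1}^T\frac1{(t-1)\ell(t)}\le\Lambda(T)-\Lambda(S)+\frac1S\le\gamma+o(1).$$
By Cauchy–Schwarz,
$$\|\mu_T-\mu_S\|^2\le\Xi\sum_{t=S+1}^T(U_t-U_{t-1})\frac{\ell(t)}t.$$
Sum by parts, using $U_t\ge0$ and $\frac{\ell(t)}t-\frac{\ell(t+1)}{t+1}\le\frac{\ell(t)}{t(t+1)}$. The last sum is then at most
$$V_T\ell(T)+\sum_{t=S+1}^{T-1}\frac{V_t\ell(t)}{t+1}\le(\eta+o(1))\Big(\frac1{\ell(T)}+\Xi\Big).$$
Together with (S.8), this gives $\kappa\le\eta\gamma^2$.

### B. Upper bounds

Assume $\gamma>0$, and write $j=\lfloor\log_2t\rfloor$. We analyze two algorithms together.

- For any $k\ge m$: take $a=0$ in (4), choose frames by (S.5) with $\phi(\lambda)=(\lambda-\alpha)_+$, and output $y_t=K_jg_t(C_j)x_t$.
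- For $k\ge n$: take $a=\min(m/n,1/2)$ and $K_j=I$, and output $y_t=g_t(C_j)x_t$.

**1. Estimation error is negligible.** The function $\pi_t$ vanishes where $|\lambda/\alpha-1|\le t^{-1/4}$. Elsewhere its slope is at most $4/(\gamma'|\lambda-\alpha|)$ in absolute value. Hence $g_t$ is bounded by $\sqrt{b/\alpha}$ and has Lipschitz constant $\omega_t=O(t^{1/4})$.

Fix $T$ and let $J=\lfloor\log_2T\rfloor$. For $t\le T$, put $\Delta=\sum_{i=j}^{J-1}\|C_{i+1}-C_i\|$. In the first algorithm $0\le g_t\le\omega_t\phi$. Expanding in the eigenbasis of $C_J$ and using (S.5),
$$\|(K_j-K_J)g_t(C_J)\|\le\omega_t\|(K_j-K_J)\phi(C_J)\|\le2\omega_t\Delta.$$
In the second algorithm the left side is zero. In both, $K_J^\top K_Jg_t(C_J)=g_t(C_J)$. Therefore
$$\|K_J^\top K_jg_t(C_j)-g_t(C)\|\le\omega_t\big(3\Delta+\|C_J-C\|\big).$$
With $y_t^\circ=g_t(C)x_t$, the bound (S.4) gives
$$\mathbb E\|K_J^\top y_t-y_t^\circ\|=O(t^{-1/4}).\tag{S.9}$$
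Since $K_J^\top$ is an isometry, (S.6) yields $\mathbb EL(Y)=\mathbb EL(Y^\circ)+O(T^{-1/4})$.

**2. The regret separates over eigenvalues.** Let bars and $\operatorname{Var}$ denote mean and variance over a uniform $t\in\{1,\dots,T\}$. For $Y^\circ$, the matrices $A$ and $\Sigma$ are averages of independent bounded terms. Their means are $\overline{g_t}(C)\,C$ and $\overline{g_t^2}(C)\,C$, and their expected deviations are $O(T^{-1/2})$.

Let $\lambda_i$ be the eigenvalues of $C$, and put $q_i=\lambda_i\overline{g_t^2}(\lambda_i)$. Substituting in (2) and using (S.2) and (S.4),
$$R_T(P)\le\sum_{i=1}^n\Big[\lambda_i^2\operatorname{Var}g_t(\lambda_i)+D(\lambda_i,q_i)\Big]+O(T^{-1/4}).\tag{S.10}$$
Put $\delta=(\log T)^{-5}$ and $T'=\delta T$. The gauge conditions give $\delta=o(\ell(T)^{-2})$. They also give $\ell(T')/\ell(T)\to1$, since for large $T$ this ratio lies between $(\log T'/\log T)^2$ and $1$.

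**3. Eigenvalues far from the threshold.** Suppose $|\lambda_i/\alpha-1|\ge\delta$, so that $\tau(\lambda_i)\le\log^{20}T$. We have
$$\Lambda(\log^{20}T)-\Lambda(\log T')\le\frac{20\log\log T}{\ell(\log T')}\to0.$$
Since $\gamma'<\gamma$, it follows that $\Lambda(T')-\Lambda(\log^{20}T)\ge\gamma'$ for large $T$. So $g_t(\lambda_i)=g(\lambda_i)$ for all $t\ge T'$, and the $i$-th term of (S.10) is $O(\delta)$.

**4. Eigenvalues near the threshold.** Suppose $|\lambda_i/\alpha-1|<\delta$. Then $q_i\le(1+\delta)b$. As $D(\alpha,q)=0$ for $q\le b$, we have $D(\lambda_i,q_i)=O(\delta)$.

Replacing $g_t$ by $g_{\max(t,T')}$ changes the variance by $O(\delta)$. The replacement is a Lipschitz function of $\log t$, with constant
$$\frac{a_i\sqrt{b/\alpha}}{\gamma'\ell(T')},\qquad a_i=\begin{cases}1-a,&\lambda_i>\alpha,\\ a,&\lambda_i\le\alpha.\end{cases}$$
A Lipschitz map multiplies variance by at most the square of its constant, and $\operatorname{Var}\log t\to1$. So the $i$-th term of (S.10) is at most $(a_i^2\alpha b/\gamma'^2+o(1))/\ell(T)^2$.

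**5. Summation.** At most $m$ eigenvalues exceed $\alpha$, and $a\le1/2$. All error terms are uniform in $P$. Hence
$$\limsup_{T\to\infty}\ell(T)^2\bar R_T\le\frac{\alpha b}{\gamma'^2}\big[m(1-a)^2+(n-m)a^2\big].$$
The bracket equals $m$ for the first algorithm and $\kappa$ for the second. Let $\gamma'\uparrow\gamma$.

**6. The case $\zeta=\infty$.** Let $\Sigma_t$ be the output covariance at time $t$. For equalization, $\lambda g_t(\lambda)^2\le\beta$. So (S.9) and step 2 give $\mathbb E(\|\Sigma_t\|_2-\beta)_+=O(t^{-1/4})$.

Form the proposals $y'_t=(1-t^{-1/8})^{1/2}y_t$. Their covariance satisfies $\Sigma'_t\preceq(1-t^{-1/8})\Sigma_t$. Emit $y'_t$ if $\Sigma'_t\preceq\beta I$, and emit zero otherwise. If $t\le T$ is the last accepted time, the emitted outer products sum to at most $t\Sigma'_t\preceq\beta TI$. So the constraint always holds.

By Markov's inequality, step $t$ is rejected with probability $O(t^{-1/8})$. By (S.6), the modification adds $O(T^{-1/8})=o(\ell(T)^{-2})$ to the regret. ∎

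*Remark.* The function $\ell_*$ is a gauge. It is continuous and nondecreasing, and $\ell_*(t)/\log t=\ell_*(\log t)\to\infty$. Its piecewise defined elasticity $\epsilon(s)=s\ell_*'(s)/\ell_*(s)$ vanishes on $(1,e)$ and satisfies $\epsilon(s)=(1+\epsilon(\log s))/\log s$ beyond. By induction, $\epsilon\le1$. Thus $\ell_*(s)/s$ is nonincreasing, and so is $\ell_*(t)/\log^2t=\ell_*(\log t)/\log t$ for $t\ge e$.

## VI. PROOF OF THEOREM 4 – THE THREE NETWORKS

Since $k<n$ and $\mathsf P_1\ne0$, there are unit vectors $u$ with $\mathsf P_1u$ nonzero and arbitrarily small. Let $x_t=\pm\sqrt\lambda\,u$ with fair signs, where $\lambda\le\alpha$. This distribution lies in $\mathcal P$, and $L^*=0$. Also $\|A\|^2\le\lambda\operatorname{Tr}\Sigma$, so
$$L(Y)-L^*\ge(\alpha-\lambda)\operatorname{Tr}\Sigma+\operatorname{Tr}\psi(\Sigma).\tag{S.11}$$
In this section, constants may depend on the initialization and on $u$.

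### A. Soft-thresholding

Take $\lambda=\alpha$, $f_t=\mathsf M_t^{-1}\mathsf P_tu$ and $\rho_t=\|f_t\|^2$. Choose $u$ so that $0<\rho_1<1$. Then $y_t=\pm\sqrt\alpha f_t$ and $\mathsf P_{t+1}u=(\mathsf M_t+\alpha I)f_t$, so
$$f_{t+1}=(I-\alpha\rho_t\mathsf M_{t+1}^{-1})f_t.$$
Since $\mathsf M_{t+1}\succeq\alpha tI$, induction gives $\rho_t(1-\rho_t/t)^2\le\rho_{t+1}\le\rho_t$. Hence $1/\rho_{t+1}\le1/\rho_t+O(1/t)$, and $\operatorname{Tr}\Sigma\ge\alpha\rho_T=\Omega(1/\log T)$. By (S.11), the regret is at least $(\operatorname{Tr}\Sigma)^2/(2k)=\Omega(1/\log^2T)$.

### B. Hard-thresholding and equalization

Take $\lambda=\alpha(1-\varepsilon)$ with $\varepsilon=1/\log T$. Put
$$f_t=\mathsf P_tu/d_t,\qquad G_t=\mathsf Q_t\mathsf N_t^{-1}\mathsf Q_t^\top/d_t\succeq0.$$
Choose $u$, independently of $T$, so that $\rho=\alpha\|f_1\|^2/b$ lies in $(0,1)$. The network equations give
$$y_t=\pm\sqrt\lambda\,(I+G_t)^{-1}f_t,\qquad f_{t+1}=(I-\Gamma_t)f_t,\qquad \Gamma_t=\frac{\alpha I-\lambda(I+G_t)^{-1}}{d_1+\alpha t}.$$
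Here $\Gamma_t\succeq0$, and
$$\|\Gamma_t\|_2\le\min\Big\{\frac{\alpha}{d_1+\alpha},\ \frac{\varepsilon+\|G_t\|_2}t\Big\}.\tag{S.12}$$
So $\|f_t\|$ is nonincreasing, and $\|y_t\|^2\le\rho b$.

Let $\nu>0$ be the least eigenvalue of $\mathsf N_1$. We have $\mathsf N_t\succeq(\nu+b(t-1))I$ and $\mathsf Q_{t+1}=\mathsf Q_t+y_ty_t^\top\mathsf Q_t\mathsf N_t^{-1}$. Therefore
$$\|\mathsf Q_{t+1}\|_2\le\|\mathsf Q_t\|_2\Big(1+\frac{\rho b}{\nu+b(t-1)}\Big).$$
It follows that $\|\mathsf Q_t\|_2=O(t^\rho)$ and $\|G_t\|_2=O(t^{2\rho-2})$, uniformly in $\varepsilon$.

By (S.12), $\sum_{t\le T}\|\Gamma_t\|_2=O(1)$, and each term is bounded away from one. Hence $\|f_t\|$ and $\|y_t\|$ stay above a positive constant for all $t\le T$. By (S.11), the regret is at least $\alpha\varepsilon\operatorname{Tr}\Sigma=\Omega(1/\log T)$. ∎
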